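# The number of node updates needed for black-box tree weighting under multiplicative loss

Claude

*Autonomous unpublished manuscript*

**Keywords:** Universal portfolio; Context-tree; Piecewise models; Lower bound; Randomization; Cell-probe complexity

## Abstract

The context-tree portfolio of Kozat, Singer and Bean updates $D+1$ copies of a base algorithm per decision on a tree of depth $D$. If the base algorithm has regret $R\ge1$, the portfolio has regret $O(KR)$ against every partition with $K$ regions. We determine how far the number of updates can be reduced when the base algorithm is a black box that is called online. We assume a known horizon $n$, a market fixed in advance, no transaction costs, and $R$ at least logarithmic in the size of the problem. With $q$ updates per decision, the best worst-case regret of a deterministic scheme is $2^{\Theta(D/q)}KR$, up to constant factors. For randomized schemes and $\log^2D\le q\le D$, the best expected regret is $\Theta(KR\log D/\log q)$. Regret $O(KR)$ therefore requires linearly many updates without randomization. With randomization, any fixed positive power of $D$ suffices and no subpolynomial number does. The lower bounds use horizons exponential in $D$. For constant rebalanced portfolios on $m$ stocks, our construction has expected regret $O(Km\log n\log D)$ with $O(\log D)$ expected updates per decision. Without the black-box restriction, we show that regret $KD^{O(1)}$ still requires $\Omega(\log D)$ memory probes per decision in the worst case.

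## 1. Introduction

We study the computation needed to compete with piecewise models when gains compound. In round $t$, an investor chooses a portfolio $\boldsymbol b[t]$ in the simplex of $\mathbb R^m$ and then observes a nonzero vector $\boldsymbol x[t]\in\mathbb R_+^m$. The wealth after $n$ rounds is $\prod_t\boldsymbol b^T[t]\boldsymbol x[t]$. The same product is the likelihood of a sequential mixture of probability models, so the problem also covers compression and language modeling.

Cover and Ordentlich [2] compete with the best constant rebalanced portfolio (CRP) with regret $\frac{m-1}{2}\ln(n+1)+\ln2$. Kozat, Singer and Bean [1] allow the competing CRP to depend on the region that contains $\boldsymbol x[t-1]$. The regions may form any partition embedded in a binary context-tree of depth $D$. Their method places a copy of a base algorithm at each node and combines the copies by context-tree weighting [3]. It works with any base algorithm, and it updates the $D+1$ copies on one path in each round. These updates dominate the running time when the base algorithm is a universal portfolio.

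We ask how many of these updates are necessary. A scheme has *overhead* $\Lambda$ if it turns base regret $R$ into expected regret at most $\Lambda KR$ against every partition with $K$ regions. Our results for black-box schemes are as follows, up to constant factors and under the conditions of Section 3.

| Scheme | Best overhead with $q$ updates per round | Updates needed for constant overhead |
|---|---|---|
| Deterministic, $1\le q\le D$ | $2^{\Theta(D/q)}$ | $\Theta(D)$ |
| Randomized, $\log^2D\le q\le D$ | $\Theta(\log D/\log q)$ | $D^{\delta}$ suffices for each fixed $\delta>0$; $D^{o(1)}$ does not |

The main result is the randomized lower bound. It hides the competing partition behind nested paths of random lengths. A scheme must discover these paths one scale at a time, and each scale costs order $R$ in most regions. The matching algorithm gives each node a persistent random sampling rate. A few nodes are then watched closely, and a gain at one of them directs the algorithm toward its neighbors.

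Standard methods for competing with the best pruning of a tree process the whole current path [3–6]. Linear-time codes for tree sources are known, but they make two passes over the data [7]. The closest tradeoffs concern partitions of the time axis. There, $O(\log n)$ copies give polylogarithmic regret per segment for exp-concave losses [8,9]. Lu and Hazan [10] use $O(\delta^{-1}\log\log n)$ copies, with regret $O(\delta^{-1}|I|^{\delta}\log n)$ on an interval $I$. Their impossibility result concerns one method of analysis, whereas ours apply to all schemes in the model below. Prediction with limited advice [11,12] restricts access to experts that do not need training. Work on reducing the cost of a single portfolio update, such as [13], is complementary to ours.

Several of our ingredients have precedents. Protecting a default strategy by giving its rival a very small weight is used in [14,15]. Growing a tree as evidence accumulates is an old idea [16]. Our nested construction is in the spirit of round elimination [17]. The bound on memory probes is a reduction to a theorem of Pătraşcu and Thorup [18,19].

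Section 2 defines the model, states the theorems and describes the algorithm. Section 3 combines the bounds and applies them to CRPs. The proofs of the theorems are in the appendices.

## 2. Piecewise portfolios with few node updates

The nodes of a complete binary tree of depth $D\ge2$ represent regions of $\mathbb R_+^m$. Each inner region is the disjoint union of its two children. Let $z[t]$ be the leaf containing $\boldsymbol x[t-1]$. We say that round $t$ *passes through* node $u$, and write $t\in u$, if $z[t]$ is at or below $u$. A partition $\mathcal P$ is a set of nodes that meets each root-to-leaf path once, and $K=|\mathcal P|$.

Let $\mathcal C$ be a class of portfolio sequences, such as the CRPs. The regret against $\mathcal P$ is

$$
\operatorname{Reg}(\mathcal P)=\sum_{u\in\mathcal P}\sup_{\boldsymbol e\in\mathcal C}\sum_{t\in u}\ln\boldsymbol e^T[t]\boldsymbol x[t]-\sum_{t=1}^n\ln\boldsymbol b^T[t]\boldsymbol x[t].
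$$

A copy of the *base algorithm* can be called once in any round, and it then returns a portfolio $\boldsymbol a[t]$. One call is one node update. The base algorithm is deterministic. It has regret $R$ if, for every set $S$ of rounds, a copy called exactly on $S$ satisfies

$$
\prod_{t\in S}\boldsymbol a^T[t]\boldsymbol x[t]\ge e^{-R}\prod_{t\in S}\boldsymbol e^T[t]\boldsymbol x[t]\qquad\text{for all }\boldsymbol e\in\mathcal C. \tag{1}
$$

An *instance* consists of a market sequence, a class $\mathcal C$ and such a base algorithm, all fixed in advance.

A *scheme* knows $m,n,R$ and the tree, and it sees all past observations. In each round it may create copies, call any copies adaptively, and play any portfolio. Its own computation is unrestricted, and its copies need not be attached to nodes. It has no other access to $\mathcal C$, and it cannot call a copy on a past round. Its *cost* is at most $q$ if it makes at most $qn$ calls in expectation on every instance. The algorithm of [1] is a deterministic scheme with cost $D+1$ and regret at most $KR+(2K-1)\ln2$.

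Our lower bounds use two stocks and the *size tree*. Its leaves are numbered $0,\dots,2^D-1$, and $\boldsymbol x$ belongs to leaf $\lfloor2^D(x_1+x_2-1)\rfloor$, clipped to this range. In Theorems 1 and 2 we assume that, for some integer $g$,

$$
R=2g\ln2,\qquad g\ge D,\qquad n\ge g\,8^D. \tag{2}
$$

### 2.1. Deterministic schemes

One way to save calls is to skip levels. Let $s=\lceil(D+1)/q\rceil$ and retain only the depths $D,D-s,D-2s,\dots$, of which there are at most $q$. Every node splits into at most $2^{s-1}$ retained nodes. Tree weighting on the retained levels therefore has regret at most $2^{s-1}K(R+2\ln2)$. No deterministic scheme can improve this by more than a constant factor in the exponent.

**Theorem 1.** *Assume (2), and let $q$ be an integer with $1\le q\le D$. For every deterministic scheme of cost at most $q$ on the size tree, there are an instance and a partition $\mathcal P$ such that*

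$$
\operatorname{Reg}(\mathcal P)\ge\tfrac18\,2^{\lfloor D/(2q)\rfloor}KR .
$$

Appendix A contains the proof. In particular, the linear complexity in [1] is optimal among deterministic schemes with constant overhead.

### 2.2. Randomized schemes

Randomization avoids the bound of Theorem 1, but a polynomial lower bound remains.

**Theorem 2.** *Assume (2). Let $q\ge1$, and let $L\ge1$ be an integer with*

$$
1024\,L^5q\le D^{1/L}.
$$

*For every randomized scheme of cost at most $q$ on the size tree, there are an instance and a partition $\mathcal P$ such that*

$$
\mathbb E\operatorname{Reg}(\mathcal P)\ge\tfrac18\,LKR .
$$

Appendix B contains the proof. The next theorem shows that the exponent $1/L$ has the correct order. Define

$$
\Delta=R+1+\ln\big(mD(n+1)\big).
$$

**Theorem 3.** *For every tree of depth $D$, all $m,n,R$, and every integer $1\le L\le\log_2(D+1)$, there is a randomized scheme with the following properties. On every instance, it makes $O(D^{1/L}\log D)$ calls in expectation in each round. For every partition $\mathcal P$,*

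$$
\mathbb E\operatorname{Reg}(\mathcal P)\le2100\,LK\Delta .
$$

*Given $z[t]$, its remaining work in each round is $O(mD^{1/L}\log D)$ expected operations on real numbers and $O(D)$-bit words. This follows a data-independent initialization of size $2^DD^{O(1)}$.*

The scheme is described in Section 2.4 and analyzed in Appendix C. We have not optimized the constant. The algorithm of [1] also initializes the full tree, although our tables are larger by a factor polynomial in $D$.

### 2.3. Algorithms that are not black-box

An algorithm designed specifically for CRPs need not call a base algorithm. To cover such algorithms we use the cell-probe model. In round $t$, the algorithm receives $t$ and $\boldsymbol x[t-1]$, reads and writes memory cells, and outputs $\boldsymbol b[t]$. Only the cells persist between rounds, and an address fits in one cell. Computation, shared random bits and data-independent initialization are free. A *horse race* is a market in which each $\boldsymbol x[t]$ has exactly one nonzero entry.

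**Theorem 4.** *For every integer $c\ge1$ there is $c'>0$ such that the following holds for large $D$. Let $n\ge n_0=2^{\lfloor D/3\rfloor}$, let $\mathcal C$ be the two-stock CRPs, and use the size tree. Suppose that a randomized algorithm with $cD$-bit cells satisfies $\mathbb E\operatorname{Reg}(\mathcal P)\le KD^c$ for all horse races and all partitions. Then, on some horse race, it makes at least $c'\log D$ expected probes per round on average over the first $n_0$ rounds.*

Appendix D contains the proof.

### 2.4. Algorithmic description

We now describe the scheme of Theorem 3. Put

$$
B=\lceil(D+1)^{1/L}\rceil,\qquad \varepsilon=\frac1{nD},\qquad R'=R+1.
$$

Every portfolio returned by a copy is first mixed with the uniform portfolio, which receives weight $1/(n+1)$. After this mixing, (1) holds with $R'$ in place of $R$, and every coordinate is at least $1/(m(n+1))$.

**Marked nodes.** The scheme maintains a set $T$ of nodes that is closed under taking ancestors. The set grows by downward paths called *chains*. Some nodes of $T$ are *marked*, including the top of every chain. A node receives a fresh copy of the base algorithm when it is marked. Initially, $T$ consists of the root, which is marked.

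For $u\notin T$, let $r(u)$ be the distance from $u$ to its nearest ancestor in $T$. This value is frozen when $u$ joins $T$, so it then equals the position of $u$ in its chain.

**Explorers.** Each node $u$ has *explorers* $(u,0),\dots,(u,L)$. Each explorer has its own copy, a number $Z$ initialized to $1$, and a sampling probability $p$. The current explorer of an unmarked node is determined as follows.

- If $u\notin T$ and $B^{\ell-1}\le r(u)<B^\ell$, it is $(u,\ell)$, with $p=1/(2J_{u,\ell})$. The integers $J_{u,\ell}$ are drawn once, independently and uniformly from $\{1,\dots,A_\ell\}$, where $A_\ell=LB^{\ell-1}$.
- If $u\in T$, it is $(u,0)$, with $p=1/(2r(u))$.

**Round $t$.**

1. Find the deepest marked node on the path to $z[t]$, called the *owner* of the round. Call its copy and let $\boldsymbol c$ be the result.
2. Independently select each node of the path strictly below the owner, with the probability $p$ of its current explorer.
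3. Process the selected explorers from top to bottom. For each, record its input $\boldsymbol c_{\rm in}=\boldsymbol c$, call its copy to obtain $\boldsymbol a$, and set
$$
\boldsymbol c\leftarrow\frac{\boldsymbol c_{\rm in}+\varepsilon Z\boldsymbol a}{1+\varepsilon Z}.
$$
4. Play $\boldsymbol b[t]=\boldsymbol c$ and observe $\boldsymbol x[t]$.
5. For each selected explorer, multiply $Z$ by $\boldsymbol a^T\boldsymbol x[t]/\boldsymbol c_{\rm in}^T\boldsymbol x[t]$. The explorer *fires* if $\varepsilon Z\ge e^{2R'}$.
6. If the deepest node with a firing explorer is outside $T$, add it and its missing ancestors to $T$ as a new chain, and mark the top of that chain. Mark every node with a firing explorer.

An explorer fires only after it has earned enough to pay the regret of two new copies. For this reason, the nodes above the owner never need to be updated.

## 3. Consequences

Our results are worst-case statements, and we report no simulations.

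**The optimal overhead.** Consider the size tree under (2), and assume also that $R\ge\ln n$. For example, take $g=3D$ and $n=g8^D$. Then $\Delta=O(R)$. By Section 2.1, the best deterministic overhead lies between $2^{\lfloor D/(2q)\rfloor}/8$ and $2^{\lceil(D+1)/q\rceil}$.

**Corollary.** *Under these assumptions, for large $D$ and $\log_2^2D\le q\le D$, the best overhead of a randomized scheme of cost at most $q$ is $\Theta(\log D/\log q)$.*

*Proof.* Theorem 3 with $L=\lceil4\log D/\log q\rceil$ has cost $O(q^{1/4}\log D)=O(q^{3/4})$. This is at most $q$ for large $D$.

For the lower bound, take $L=\lfloor\log D/(4\log q)\rfloor$. If $L\ge1$, then $L\le\sqrt q$, and so $1024L^5q\le q^4\le D^{1/L}$ for large $D$. Theorem 2 applies. If $L=0$, use the fact that every overhead is at least $1$, proved in Appendix A. □

**Piecewise CRPs.** Use the portfolio of [2] as the base algorithm, and let $D\le n$. Theorem 3 gives expected regret $O(LKm\log n)$.

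- For each fixed $\delta>0$, $O(D^\delta)$ expected calls per round give expected regret $O(Km\log n)$. When $K\le\sqrt n$, this has the same order as Theorem 3 of [1].
- With $L=\lfloor\log_2(D+1)\rfloor$, $O(\log D)$ expected calls give expected regret $O(Km\log n\log D)$.

**Tightness of Theorem 4.** On two-stock horse races, the portfolio of [2] needs only the two counts of wins. Each $Z$ can be stored in $O(\log(nD))$ bits, with a rounding error of at most $1/(nD)$ in $\ln Z$ per update. This adds at most $1$ to the regret and preserves inequality (6) below. Thus, for $2^{D/3}\le n\le2^{O(D)}$, the worst-case expected number of probes in a round needed for regret $KD^2$ on these markets is $\Theta(\log D)$.

**Switching portfolios.** The proof of Theorem 3 allows any fixed sequence of leaves. Take $z[t]=t-1$ and $D=\lceil\log_2n\rceil$. A sequence of CRPs with $k$ switches is constant on a partition with at most $kD+1$ regions. We obtain expected regret $O((k+1)m\log^2n\log\log n)$ with $O(\log\log n)$ expected calls per round. For portfolios in a market fixed in advance, randomization therefore removes the factor $|I|^\delta$ that appears in the tradeoff of [10].

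## 4. Conclusions

Among deterministic black-box schemes with constant overhead, the linear number of updates in [1] cannot be improved. Randomized schemes can use any fixed positive power of the depth, and they cannot use a subpolynomial number. Their optimal overhead is $\Theta(\log D/\log q)$ in the range covered by the corollary. We have not determined the exact tradeoff for $q<\log^2D$. It also remains open whether an algorithm specific to CRPs can attain regret $O(Km\log n)$ with only polylogarithmic dependence on $D$ in its running time.

## Appendix A. A family of instances and the proof of Theorem 1

Choose leaves $z[t]$ and winners $y[t]\in\{1,2\}$. Let $\boldsymbol x[t]$ have entry $1+2^{-D}z[t+1]$ in position $y[t]$ and zero in the other position. This horse race produces the chosen leaves on the size tree. We measure logarithmic gains relative to the uniform portfolio, so the size of the nonzero entry cancels.

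Next choose a set of *good* nodes, none below another. Also choose a set of *special* rounds, each passing through a good node. For each good node $u$, define a sequence $\boldsymbol e_u$ as follows.

- On special rounds through $u$, it bets everything on the winner.
- On other rounds through $u$, it is uniform.
- On rounds outside $u$, it bets everything on the loser.

The class $\mathcal C$ consists of these sequences and the uniform sequence. On any partition containing the good nodes, the competitor gains $\ln2$ per special round.

A copy of the base algorithm returns the uniform portfolio, with one exception. Suppose that it is called on a special round through $u$, that all its earlier calls passed through $u$, and that at least $2g$ of those calls were special. It then returns $\boldsymbol e_u[t]$, and we say that it *reveals* $u$.

This base algorithm satisfies (1). It never earns less than the uniform portfolio. If $S$ contains a round outside $u$, then $\boldsymbol e_u$ has zero wealth on $S$. Otherwise, the copy loses $\ln2$ to $\boldsymbol e_u$ on at most $2g$ rounds.

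As a first example, let the root be good, take $2g$ special rounds, and draw the winners by fair coins. No copy reveals, so no scheme has positive expected gain. Hence every overhead is at least $1$.

**Proof of Theorem 1.** Let $z[t]$ cycle through all the leaves. Run the scheme with no good nodes, so that every call returns the uniform portfolio. In each round, let the winner be a stock on which the scheme puts weight at most $1/2$. Since the scheme is deterministic, this defines an instance. On it, the scheme has gain at most zero and makes at most $qn$ calls.

Define the *level* of a call as the depth of the deepest node through which this call and all earlier calls of the same copy pass. Put $s=\lfloor D/(2q)\rfloor$. For some $j\in\{0,s,\dots,(2q-1)s\}$, at most $n/2$ calls have level in $[j,j+s)$. Say that a round is *free* if it contains no such call. At least $n/2$ rounds are free.

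Consider the nodes of depth $j+s$. Each receives at most $2n2^{-(j+s)}$ rounds. Those with fewer than $2g$ free rounds account for at most $2g2^D\le n/4$ free rounds in total. Therefore at least $2^{j+s}/8$ of the nodes have $2g$ or more free rounds. In each such node, declare exactly $2g$ free rounds special. Declare all nodes of depth $j$ good, and let them form $\mathcal P$, so that $K=2^j$.

No copy reveals on the new instance. Indeed, the two runs agree up to the first reveal. That reveal would require $2g+1$ special calls of one copy, each of level at least $j$. These calls occur on free rounds, so their levels are at least $j+s$. They therefore pass through a single node of depth $j+s$, which has at most $2g$ special rounds. This is a contradiction.

The scheme thus still has gain at most zero, while the competitor gains at least $(2^{j+s}/8)\,2g\ln2=2^sKR/8$. □

## Appendix B. Proof of Theorem 2

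We draw a random instance from the family in Appendix A. Let $M$ be the largest power of two with $2M^L\le D$. Then

$$
M\ge D^{1/L}/4\ge256L^5q. \tag{3}
$$

Put $r_i=\lfloor M^i/L\rfloor$ for $1\le i\le L$, and note that $r_i\ge M^i/(2L)$.

**The partition.** A *cluster of rank* $0$ is a single good node. A cluster of rank $i\ge1$ is built from its root in three steps.

1. Follow a downward path, called the *stem*. Its length is uniform on $\{1,\dots,r_i\}$, and its directions are independent fair coins.
2. Branch completely for $\log_2M$ levels.
3. Place an independent cluster of rank $i-1$ at each of the resulting $M$ nodes.

Place a cluster of rank $L$ at the root of the tree. It fits, since its depth is at most $\sum_ir_i+L\log_2M\le2M^L$. We identify each cluster by its address in this $M$-ary hierarchy.

Let $\mathcal P$ consist of the $M^L$ good nodes and the nodes hanging off the stems. There are at most $\sum_iM^{L-i}r_i\le M^L$ hanging nodes, so $K\le2M^L$.

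**The market.** Let $N$ be the largest multiple of $4^D$ with $LgN\le n$. By (2), $N>0$ and $LgN\ge n/2$. The first $LgN$ rounds form stages $L,L-1,\dots,1$, in that order. In the remaining rounds, $\boldsymbol x[t]=(1/2,1/2)$. These last rounds affect neither the regret nor (1).

Stage $i$ consists of $g$ sweeps of $N$ rounds. Each sweep divides its rounds equally among the clusters of rank $i$. Within a cluster, it visits all depth-$D$ leaves below the cluster's root equally often, in a fixed order. This is possible because $4^D$ divides $N$.

For each good node and each sweep, one of the rounds through that node is chosen independently and uniformly to be special. The winners are independent fair coins. The competitor's gain is $M^LLg\ln2$.

**Touched nodes.** A good node $u$ is *touched* in stage $i$ if some copy makes all its stage-$i$ calls through $u$, and at least $g/L$ of these calls are special. A cluster of rank $i$ is *clean* if none of its good nodes is touched in stages $L,\dots,i+1$. The cluster of rank $L$ is always clean.

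If a cluster of rank $i\ge1$ is clean, none of its good nodes is revealed by the end of stage $i$. To see this, consider a copy whose calls all pass through one such node. It collects fewer than $g$ special calls before stage $i$ and at most $g$ during that stage. In the same way, the node of a clean cluster of rank $0$ is never revealed.

Let $n_\Gamma=gN/M^{L-i}$ be the number of stage-$i$ rounds assigned to a cluster $\Gamma$ of rank $i$. Put $Q=8Lq$. We call $\Gamma$ *overloaded* if the scheme makes more than $Qn_\Gamma$ calls in these rounds.

**Lemma 1.** *Fix the address of a cluster $\Gamma$ of rank $i\ge1$. Let $Y$ be the number of its good nodes touched in stage $i$. Then*

$$
\mathbb E\big[Y\,\mathbf 1\{\Gamma\text{ is clean and not overloaded}\}\big]\le8L^3Q .
$$

*Proof.* Consider a modified run in which all reveals of good nodes of $\Gamma$ are suppressed. When $\Gamma$ is clean in the real run, the two runs agree through stage $i$. It therefore suffices to bound $\mathbb E[Y\,\mathbf 1\{\Gamma\text{ is not overloaded}\}]$ in the modified run.

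The leaves visited in stages $L,\dots,i$ depend only on the roots of clusters of rank at least $i$. Condition on the root of $\Gamma$, the construction and special rounds outside $\Gamma$ through stage $i$, the winners, and the scheme's random bits. This fixes all calls of the modified run through stage $i$. It leaves the distribution of the interior of $\Gamma$, and of its special rounds, unchanged.

Each of the $M^i$ good nodes of $\Gamma$ has any given distance $d$ from the root of $\Gamma$ with probability at most $1/r_i$, because the first stem has uniform length. The expected number of good nodes at distance $d$ is thus at most $2L$. A node $u$ at this distance receives $n_u=2^{-d}n_\Gamma$ rounds in the stage. By symmetry,

$$
\Pr(u\text{ is good})\le2L\,2^{-d}=2L\,n_u/n_\Gamma .
$$

Let $S\ne\emptyset$ be the set of stage-$i$ calls of one copy, and suppose that they all pass through $u$. Given that $u$ is good, the number $X$ of special rounds in $S$ is a sum of independent indicators, one per sweep. Its mean is $g|S|/n_u$, and $\mathbb E[X(X-1)]\le(\mathbb EX)^2$. Since $g/L\ge2$, Markov's inequality gives

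$$
\Pr(X\ge g/L\mid u\text{ is good})\le2L^2(|S|/n_u)^2 .
$$

The nodes $u$ at or below the root of $\Gamma$ through which all of $S$ passes form a path. Along it, $n_u\ge|S|$ and $n_u$ doubles at each upward step. Hence $\sum_u|S|/n_u\le2$. The expected number of nodes touched by this copy is at most

$$
\sum_u2L\frac{n_u}{n_\Gamma}\cdot2L^2\Big(\frac{|S|}{n_u}\Big)^2\le8L^3\frac{|S|}{n_\Gamma}.
$$

If $\Gamma$ is not overloaded, the sizes of all such sets $S$ sum to at most $Qn_\Gamma$. □

**Most good nodes are never revealed.** Choose the address of a good node uniformly and independently of everything else. Let $\Gamma_L\supset\dots\supset\Gamma_0$ be the clusters containing it. Markov's inequality and the cost bound give

$$
\sum_{i=1}^L\Pr(\Gamma_i\text{ is overloaded})\le\frac{qn}{gNQ}\le\frac14 .
$$

Suppose that $\Gamma_i$ is clean and $\Gamma_{i-1}$ is not. Then a node of $\Gamma_{i-1}$ is touched in stage $i$. Each touched node belongs to just one of the $M$ subclusters of $\Gamma_i$. By Lemma 1 and (3),

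$$
\Pr(\Gamma_0\text{ is not clean})\le\frac14+L\cdot\frac{8L^3Q}{M}=\frac14+\frac{64L^5q}{M}\le\frac12 .
$$

The expected number of rounds containing a reveal is therefore at most $M^LLg/2$.

Whether round $t$ contains a reveal does not depend on $y[t]$. If it contains none, then $\boldsymbol b[t]$ does not depend on $y[t]$ either, and the expected gain in that round is at most zero. In any other round the gain is at most $\ln2$. Averaging over the instance and the scheme's random bits,

$$
\mathbb E\operatorname{Reg}(\mathcal P)\ge\tfrac12M^LLg\ln2=\tfrac14M^LLR .
$$

Some fixed instance attains this bound, and its partition has $K\le2M^L$. □

## Appendix C. Proof of Theorem 3

We need a sampling estimate that allows arbitrarily large negative terms. Its proof uses the standard fourth-moment method.

**Lemma 2.** *Let $f_1,\dots,f_k\le\Delta$ be real numbers. Let $I_1,\dots,I_k$ be independent Bernoulli variables with mean $0<p\le1/2$. Then*

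$$
\Pr\Big(\sum_tI_tf_t\ge p\sum_tf_t-\Delta\Big)\ge\frac1{128}.
$$

*Proof.* Among the terms below $-\Delta$, let $H$ index the $\lceil1/p\rceil$ smallest, or all of them if there are fewer. Put $a=\max\{\Delta,\max_{t\notin H}|f_t|\}$. If $a>\Delta$, then $|H|\ge1/p$ and $f_t\le-a$ on $H$. In either case, $-p\sum_{t\in H}f_t\ge a-\Delta$.

Let $W=\sum_{t\notin H}(I_t-p)f_t$, with variance $\sigma^2$. If $\sigma\le a$, Cantelli's inequality gives $\Pr(W\ge-a)\ge1/2$. Otherwise, $\mathbb EW^4\le3\sigma^4+a^2\sigma^2\le4\sigma^4$. Hölder's inequality then gives $\mathbb E|W|\ge\sigma/2$, so $\mathbb E\max(W,0)\ge\sigma/4$. By the Cauchy–Schwarz inequality, $\Pr(W>0)\ge1/16$.

Independently of $W$, no index in $H$ is sampled with probability at least $(1-p)^{1+1/p}\ge1/8$. If this occurs and $W\ge-a$, the stated inequality holds. □

### C.1. Decomposition of the regret

Let $Z'$ be an explorer's value of $Z$ after a call. By steps 3 and 5, that call multiplies the return of the current portfolio by $(1+\varepsilon Z')/(1+\varepsilon Z)$. The explorer's total contribution to the logarithmic wealth is therefore

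$$
\ln\frac{1+\varepsilon Z_{\rm final}}{1+\varepsilon}\ge2R'\,\mathbf 1\{\text{it fires}\}-\varepsilon. \tag{4}
$$

Here we use the fact that a fired explorer is never called again, since its node is marked. At most $nD$ explorers are ever called, so their terms $\varepsilon$ sum to at most $1$.

Fix $\mathcal P$. For each $u\in\mathcal P$, fix $\boldsymbol e_u\in\mathcal C$ with positive wealth on the rounds through $u$. If no such sequence exists, there is nothing to prove. Since the instance is not random, we may take the suprema over $\mathcal C$ at the end.

Call a round through $u$ *open* if its owner is strictly above $u$. For an open round, let $\boldsymbol c_u[t]$ be the portfolio obtained after processing the explorers strictly above $u$, and put

$$
f_t=\ln\frac{\boldsymbol e_u^T[t]\boldsymbol x[t]}{\boldsymbol c_u^T[t]\boldsymbol x[t]}\le\ln\big(m(n+1)\big)\le\Delta .
$$

Let $F_u$ be the sum of $f_t$ over the open rounds through $u$.

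Every other round through $u$ is owned by a marked node at or below $u$. The copy at each such node loses at most $R'$ to $\boldsymbol e_u$ on the rounds it owns. Except for the initial mark at the root, each mark can be charged to a fired explorer at or below the marked node, with at most two marks per explorer. By (4), the explorers at or below $u$ pay for these losses. Consequently,

$$
\sum_{u\in\mathcal P}\sum_{t\in u}\ln\frac{\boldsymbol e_u^T[t]\boldsymbol x[t]}{\boldsymbol b^T[t]\boldsymbol x[t]}\le R'+1+\sum_{u\in\mathcal P}F_u . \tag{5}
$$

Now consider one explorer at $u$, and let $I_t$ indicate that it is called in round $t$. As long as it has not fired, (1) implies that the sum over the rounds so far satisfies

$$
\sum_tI_tf_t\le\ln Z+R'<3\Delta. \tag{6}
$$

Its final call adds at most $\Delta$. Thus $\sum_tI_tf_t\le4\Delta$ at all times.

### C.2. The loss at one node

If $u$ is the root, then $F_u=0$. Otherwise, let $\tau$ be the first round in which an explorer at or below $u$ fires. This is the round in which $u$ joins $T$. Let $r^*(u)$ be the frozen value of $r(u)$. If no such explorer fires, set $\tau=\infty$ and $r^*(u)=0$.

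**Rounds after $\tau$.** In each open round, explorer $(u,0)$ is selected with probability $1/(2r^*(u))$. Given the past, this selection is independent of $f_t$. The expected contribution of these rounds to $F_u$ is therefore

$$
\mathbb E\Big[2r^*(u)\sum_tI_tf_t\Big]\le8\Delta\,\mathbb Er^*(u). \tag{7}
$$

**Rounds up to $\tau$.** Give each explorer its own independent random variables, and condition on those of all explorers outside the subtree of $u$. Consider the auxiliary run in which the explorers inside this subtree are never called. In that run, $u$ never joins $T$. The values $f_t$ and $r(u)$ are deterministic, and $r(u)$ is nonincreasing.

These values agree with those of the real run for $t\le\tau$. Indeed, until something in the subtree fires, its explorers change neither $T$, nor the marks, nor the input of any outside explorer.

Let $S_\ell$ be the set of rounds through $u$ in which $B^{\ell-1}\le r(u)<B^\ell$ in the auxiliary run. Assume that it is nonempty. Let $G\ge0$ be the largest sum of the auxiliary values $f_t$ over a prefix of $S_\ell$, possibly empty. Define

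$$
X_\ell=\sum_{t\in S_\ell,\ t\le\tau}f_t,\qquad E_\ell=\{\tau\ge\min S_\ell\}.
$$

We have $X_\ell\le G$, and $X_\ell=0$ outside $E_\ell$. The event $E_\ell$ is independent of $J_{u,\ell}$ and of the selections of explorer $(u,\ell)$. Given $J_{u,\ell}$, the selection in round $t$ is independent of $\{\tau\ge t\}$. Weighting the selected rounds by $2J_{u,\ell}\le2A_\ell$, as in (7), we obtain

$$
\mathbb E[X_\ell\mid E_\ell]\le\min\{G,\,8\Delta A_\ell\}. \tag{8}
$$

Suppose that $J_{u,\ell}\le G/(8\Delta)$, so that $pG\ge4\Delta$. Apply Lemma 2 to the prefix attaining $G$. With probability at least $1/128$, its sampled sum is at least $3\Delta$. By (6), some explorer at or below $u$ must then have fired by the end of that prefix. Hence

$$
\Pr(\tau\in S_\ell\mid E_\ell)\ge\frac{\min\{\lfloor G/(8\Delta)\rfloor,\,A_\ell\}}{128A_\ell}. \tag{9}
$$

Inequalities (8) and (9) give

$$
\mathbb EX_\ell\le8\Delta+1024\Delta A_\ell\Pr(\tau\in S_\ell).
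$$

When $\tau\in S_\ell$, we have $A_\ell\le Lr^*(u)$. We sum over $\ell$, remove the conditioning, and add (7):

$$
\mathbb EF_u\le8L\Delta+(1024L+8)\Delta\,\mathbb Er^*(u). \tag{10}
$$

**Summing over the partition.** The number $r^*(u)$ counts the nodes at or above $u$ that join $T$ in round $\tau$. Each round passes through only one member of $\mathcal P$, and each node joins $T$ only once. These sets of nodes are therefore disjoint for different $u\in\mathcal P$. They lie in the subtree whose leaves are $\mathcal P$, which has $2K-1$ nodes. Thus $\sum_ur^*(u)\le2K$. Substituting (10) into (5) proves the regret bound.

### C.3. The number of calls and the running time

Fix a round $t$. Since the tops of chains are marked, the nodes of $T$ below the owner on the current path belong to one chain. They have distinct values of $r$, so their sampling probabilities sum to at most $(1+\ln D)/2$.

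For $0\le k\le D$, let $Y_k$ be the total sampling probability that the path's nodes outside $T$ would have if its last node in $T$ had depth $k$. For fixed $k$, this is a sum of independent variables in $[0,1]$. Only indices $\ell$ with $B^{\ell-1}\le D$ occur, and for these $A_\ell\le LD$. Hence

$$
\mathbb EY_k\le\sum_{\ell=1}^LB^\ell\,\frac{1+\ln(LD)}{2LB^{\ell-1}}=\frac B2\big(1+\ln(LD)\big)=:\mu .
$$

The actual value of $k$ depends on the sampling rates, so we bound the maximum over $k$. Since $\mathbb Ee^{Y_k}\le e^{2\mu}$, Jensen's inequality gives

$$
\mathbb E\max_kY_k\le2\mu+\ln(D+1).
$$

The expected number of calls is therefore $O(B\log D)$.

To find the owner, label each leaf by the deepest chain top above it, or at it. Store the boundaries of the resulting intervals of leaves in a van Emde Boas tree [20]. A new chain top has no earlier node of $T$ below it, so it creates at most two boundaries. Both lookup and update take $O(\log D)$ operations. Each chain stores its bottom node and a bit mask of its marks. The common prefix of $z[t]$ and the bottom node gives $k$, and the mask gives the owner, again in $O(\log D)$ operations.

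Step 2 does not need to scan the path. Give a node with probability $p$ the intensity $-\ln(1-p)\le2p$. For every leaf and every $k$, precompute an alias table [21] for the intensities below depth $k$. Draw a Poisson number of samples, with mean equal to the total intensity, and select the nodes that are drawn at least once. These selections are independent and have the required probabilities. For the chain, use one table for $r=1,\dots,D$ and discard samples outside the relevant range. A bit mask orders the selected nodes by depth. Each selected node then requires $O(m)$ arithmetic operations. □

## Appendix D. Proof of Theorem 4

In the *colored predecessor problem*, one stores $N$ keys of $D$ bits, each colored $1$ or $2$. A query $z$ asks for the color $\chi(z)$ of the largest key not exceeding $z$, with a default color if there is none. We use the following result.

**Fact** (Pătraşcu and Thorup [19], extending [18] to randomized queries). *Suppose that $3\log_2N\le D=O(\log N)$. A structure for this problem with $N(\log N)^{O(1)}$ cells of $O(D)$ bits, and a sufficiently small constant error probability, needs $\Omega(\log\log N)$ probes per query.*

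Suppose that, on every horse race, the algorithm averages at most $q$ expected probes over the first $n_0$ rounds. We may assume $1\le q\le\log D$. Put $N=\lfloor n_0/D^{c+2}\rfloor$.

Fix a colored set of $N$ keys and any distribution $\nu$ on queries. Splitting all inner nodes above the keys gives a partition with $K\le ND+1$ regions, on each of which $\chi$ is constant. Draw the leaves $z[t]$ independently from $\nu$, put $y[t]=\chi(z[t])$, and form the horse race of Appendix A.

A piecewise CRP on this partition bets everything on the winner in every round. Each round thus contributes nonnegative regret. The contribution is at least $\ln2$ whenever the algorithm gives the winner weight at most $1/2$. The expected number of such rounds is at most $KD^c/\ln2=O(n_0/D)$.

Choose $t$ uniformly from $\{1,\dots,n_0\}$ and run the first $t-1$ rounds. Store $t$, $y[t-1]$, and a dictionary of the modified cells with linear space and constant lookup time [22]. The unmodified cells are determined by the shared random bits. None of this information depends on $z[t]$. To answer a query $z$, simulate round $t$ with $z[t]=z$ and report the stock that receives the larger weight. The error probability under $\nu$ is $O(1/D)$.

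Fix a small constant $\eta>0$. By Markov's inequality, except with probability $2\eta$, the structure uses $O(qn_0/\eta)=N(\log N)^{O(1)}$ cells and the query uses $O(q/\eta)$ probes. If either limit is exceeded, answer arbitrarily.

This construction works for every joint distribution on colored sets and queries, by taking $\nu$ to be the conditional distribution of the query. Yao's minimax principle therefore gives a randomized structure with the same space and probe bounds and error at most $2\eta+O(1/D)$. The Fact yields $q=\Omega(\log\log N)=\Omega(\log D)$. □
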